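# Beyond One Step: Optimal Rates for the Final Meta Loss of Meta-Weight-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Weight-Net learns a map from training loss to sample weight. Its convergence theorem bounds the squared gradient of a one-step look-ahead loss by $O(T^{-1/2})$, which does not control the meta loss of the classifier that is finally trained. General bilevel methods treat that final loss for strongly convex classifiers, with best rate $O(T^{-2/3})$ when the bound may not depend on the dimensions or the data set size. We prove the rate $O(1/T)$ for the squared gradient of the final meta loss, and $O(T^{-1/2})$ for its gap to the global minimum. The classifier may be nonconvex, and the constants do not depend on the sizes of the two networks or of the data. Under the original assumptions, $T$ meta examples suffice. If the losses and the weight net are analytic, $O(T)$ single-example gradient evaluations suffice in total. Both rates are optimal. For the global guarantee with few evaluations, no finite order of smoothness can replace analyticity.

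## 1 Introduction

When training labels are corrupted or classes are imbalanced, a common remedy is to weight each example according to its loss. Shu et al. [1] proposed to learn this rule. Their Meta-Weight-Net (MW-Net) is a small network $\mathcal V(\ell;\Theta)$, to be chosen so that the trained classifier has a low loss $F$ on clean meta-data.

Their main theorem concerns the classifier $\hat w^{(t)}(\Theta)$ obtained from the current one by a single weighted step. For $T$ steps of size $\alpha=k/T$, it states that
$$\min_{t\le T}\ \mathbb E\|\nabla_\Theta F(\hat w^{(t)}(\Theta^{(t)}))\|^2=O(T^{-1/2}).\tag{1}$$

This guarantee has two limitations. First, the gradient in (1) contains the factor $\alpha$, so its square is $O(T^{-2})$ for every $\Theta$, learned or not. Second, weights that are good for one step can be poor for the whole run [5]. The quantity of interest is the *final meta loss* $\Psi(\Theta)=F(w(\Theta))$, where $w(\Theta)$ is the trained classifier. For strongly convex training problems, variance-reduced bilevel methods give $\mathbb E\|\nabla\Psi\|^2=\tilde O(T^{-2/3})$ from $T$ samples [6,7]. That exponent is optimal for general smooth stochastic objectives [8], and these methods give no global guarantee.

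We pass this barrier by using two properties of sample weighting. The set of classifiers that weighting can produce is small, whatever the number of parameters. Moreover, $\Psi$ depends on $\Theta$ only through a function of one variable. Our contributions are the following.

1) Under the assumptions of [1], $T$ meta examples suffice for $\mathbb E\|\nabla\Psi\|^2=O(1/T)$ and $\mathbb E[\Psi-\inf\Psi]=O(T^{-1/2})$. For $\nabla\Psi$ to exist, the training losses are taken to be $C^2$. The same argument makes the quantity in (1) $O(T^{-3})$ at all iterations simultaneously. These results reuse the examples and need more computation than [1].

2) For analytic losses and weight nets, both rates for $\Psi$ are attained with $O(T)$ single-example evaluations in total, the same order as one training run. No Hessian is evaluated.

3) Both rates are optimal. With only finitely many bounded derivatives, $T$ evaluations cannot give a global gap below an inverse power of $\log T$.

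Section 2 gives the method and its guarantees, Section 3 reviews earlier work, and Section 4 states the lower bounds. All proofs are in the appendix.

## 2 The Proposed Surrogate Learning Method

### 2.1 The Meta-learning Objective

Let $L_1,\dots,L_N$ be the training losses, as functions of the classifier parameter $w\in\mathbb R^d$. A meta example $\xi$ has loss $F_\xi$, and $F=\mathbb E_\xi F_\xi$ is finite. The law of $\xi$ may be uniform on a finite meta set, as in [1], or it may be the population of clean data. Write $\mathcal V_\Theta=\mathcal V(\cdot;\Theta)$ for $\Theta\in\mathbb R^p$. We use the assumptions of [1], with the derivatives of $\mathcal V$ taken in both arguments.

**(A1)** Every $L_i$ and $F_\xi$ is nonnegative, and its gradient is $L$-Lipschitz with norm at most $\rho$.

**(A2)** $\mathcal V$ takes values in $[0,1]$ and is twice differentiable, with gradient bounded by $\delta$ and Hessian bounded by $\mathcal B$.

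For a weighting function $v$ and weight decay $\lambda\ge0$, put
$$G_i(w,v)=v(L_i(w))\nabla L_i(w)+\lambda w .$$
We consider two definitions of the trained classifier.

**Case I (nonconvex classifier, the setting of [1]).** Here $\lambda=0$ and $\alpha=k/T$. Independent uniform mini-batches $S_0,\dots,S_{T-1}$ of $n$ distinct examples are drawn once. Then $w(\Theta)=w^{(T)}$, where
$$w^{(0)}=0,\qquad w^{(t+1)}=w^{(t)}-\frac\alpha n\sum_{i\in S_t}G_i(w^{(t)},\mathcal V_\Theta).\tag{2}$$

**Case II (strongly convex classifier, trained to convergence).** Here $\lambda>0$, the $L_i$ are $C^2$, and $\nabla_wG_i(w,\mathcal V_\Theta)\succeq\mu I$ for some $\mu>0$ and all $i,w,\Theta$. Convex losses with $\lambda\ge\delta\rho^2+\mu$ are an example. Then $w(\Theta)$ is the unique zero of $\frac1N\sum_iG_i(\cdot,\mathcal V_\Theta)$.

In both cases the objective is $\Psi(\Theta)=F(w(\Theta))$. The classifier lies in the ball $\mathbb B$ about $0$ of radius $k\rho$ in Case I and $\rho/\lambda$ in Case II. Let $\Lambda\ge1$ bound the training losses on $\mathbb B$. Our second theorem uses one more assumption.

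**(A3)** There are $\eta,A>0$ with the following properties. Every $L_i$ and $F_\xi$ extends holomorphically to the $\eta$-neighbourhood of $\mathbb B$ in $\mathbb C^d$, with gradient norm at most $A$. For every $\Theta$, both $\mathcal V_\Theta$ and $\nabla_\Theta\mathcal V(\cdot;\Theta)$ extend holomorphically to the $\eta$-neighbourhood of $[0,\Lambda]$ in $\mathbb C$, with norm at most $A$.

For example, (A3) holds for cross-entropy classifiers on bounded inputs and weight nets whose weights are confined to a bounded range, when both use tanh, sigmoid or softplus activations.

An *evaluation* returns the value and gradient of one example's loss at one point. The letter $c$ denotes absolute constants. The letter $C$ denotes constants depending only on the constants in the assumptions and on $k,\lambda,\mu,\Lambda$. They never depend on $d,p,N,n,T$ or the number of meta examples.

### 2.2 The Learning Method

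We build a surrogate that is accurate for all $\Theta$ at once, and then minimize it. There are two constructions.

**Surrogate A: reusing the meta-data.** Draw $M$ independent meta examples, independently of the training batches. Let $\hat F$ be their average loss, and put $\hat\Psi(\Theta)=\hat F(w(\Theta))$.

**Surrogate B: interpolating training runs.** Let $P_0,P_1,\dots$ be the Chebyshev polynomials of $[0,\Lambda]$. For a bounded sequence $z$, put
$$v_z=\kappa\sum_{m\ge0}z_mR^{-2m}P_m ,$$
where $R>1$ and $\kappa\in(0,1]$ are constants fixed in Appendix C. Define $z(\Theta)$ by $v_{z(\Theta)}=\mathcal V_\Theta$. Let $b_m=R^{-m}/16$. Rounding each $z_m(\Theta)$ to the nearest multiple of $b_m$ gives the *center* $\bar z(\Theta)$. We will see that only $C$ centers occur.

Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, draw $2^j$ training examples and $2^j$ meta examples independently. Define $\Psi_j(z)$ by running single-example SGD from $0$ on these training examples with the fields $G_i(\cdot,v_z)$, and averaging $F_\xi(w)-F_\xi(0)$ at the end point over these meta examples. The same examples are used for every $z$. The step sizes are $k2^{-j}$ in Case I and $2/(\mu(t+t_0))$ in Case II, with a constant $t_0$. Put $\Psi_{-1}=0$.

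Take the nodes $x_{m,l}=b_ml/(l+1)$, $l\ge0$. For a finitely supported multi-index $\nu$, define
$$H_\nu(x)=\prod_m\prod_{l<\nu_m}(x_m-x_{m,l}),\qquad q_\nu=\prod_m(8b_m)^{\nu_m},\qquad I(r)=\{\nu:q_\nu\ge r\}.$$
Given a center $\bar z$, let $f[\nu]$ be the tensor-product divided difference of $x\mapsto f(\bar z+x)$ at the nodes $x_{m,0},\dots,x_{m,\nu_m}$. The set $I(r)$ is downward closed, so all $f[\nu]$ with $\nu\in I(r)$ are determined by $|I(r)|$ values of $f$ at real points. With $\bar z=\bar z(\Theta)$, the surrogate is
$$\tilde\Psi(\Theta)=\sum_{j=0}^J\ \sum_{\nu\in I(2^{j-J})}(\Psi_j-\Psi_{j-1})[\nu]\ H_\nu\big(z(\Theta)-\bar z\big).\tag{3}$$
Let $g(\Theta)$ be its gradient with the center held fixed.

> **Algorithm 1.**
>
> *Variant A.*
> 1. Form $\hat\Psi$. Start anywhere, or take a *global start*, where $\hat\Psi$ is within $M^{-1/2}$ of its infimum.
> 2. While $\|\nabla\hat\Psi\|^2>1/M$, take a gradient step. Use the largest step size $\beta\in\{1,\frac12,\frac14,\dots\}$ that lowers $\hat\Psi$ by at least $\frac\beta2\|\nabla\hat\Psi\|^2$.
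> 3. Return the last point $\hat\Theta$.
>
> *Variant B.*
> 1. Compute the coefficients of (3) at every center.
> 2. Start anywhere and set $Q=T$. Alternatively, take a *global start*, where $\tilde\Psi$ is within $T^{-1/2}$ of its infimum, and set $Q=\lceil\sqrt T\rceil$.
> 3. Iterate $\Theta_{s+1}=\Theta_s-g(\Theta_s)/K$, where $K\ge1$ is the smoothness bound for $\Psi$ from Lemma 1.
> 4. Return $\hat\Theta$, chosen uniformly from $\Theta_0,\dots,\Theta_{Q-1}$.

### 2.3 Analysis on the Surrogates

Surrogate A can be inaccurate only if $\hat F$ differs from $F$ at a classifier that weighting can reach. We measure a set $W$ by its Gaussian width $\omega(W)=\mathbb E\sup_{w\in W}\langle\gamma,w\rangle$, where $\gamma\sim N(0,I_d)$. For the set $W_t$ reachable in $t$ steps with arbitrary weights in $[0,1]$, we prove
$$\omega(W_{t+1})\le(1+cL\alpha)\,\omega(W_t)+\alpha\rho.\tag{4}$$
The width therefore depends on the total step length, and not on the number of weights being tuned.

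Surrogate B tries many weighting functions on short runs and few on long runs. The difference $\Psi_j-\Psi_{j-1}$ costs order $2^j$ evaluations but has size $2^{-j/2}$, so the expensive differences need only crude interpolation.

### 2.4 Convergence of the Algorithm

**Theorem 1.** *Assume (A1) and (A2), in Case I or II. There is a random variable $Z$ with $\mathbb EZ^2\le C/M$ such that, for all $\Theta,\Theta'$,*
$$|(\hat\Psi-\Psi)(\Theta)-(\hat\Psi-\Psi)(\Theta')|\le Z\min\{1,\|\Theta-\Theta'\|\}.\tag{5}$$
*Consequently:*

*(a) Every $\hat\Theta$ with $\hat\Psi(\hat\Theta)\le\inf\hat\Psi+M^{-1/2}$ satisfies $\mathbb E[\Psi(\hat\Theta)-\inf\Psi]\le C/\sqrt M$.*

*(b) If the $L_i$ are $C^2$, Variant A terminates from any start and $\mathbb E\|\nabla\Psi(\hat\Theta)\|^2\le C/M$. With a global start, its output also satisfies (a). If the Hessians of the $L_i$ are Lipschitz on $\mathbb B$, it takes $O(M)$ steps.*

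*In Case I, the constant in the error bounds depends only on $k,L,\rho,\delta$.*

In Case I with $M=T$, Variant A draws no more data than the algorithm of [1], although each of its steps replays the training run. The proof in that case does not use the scalar input of MW-Net. It applies unchanged if $\mathcal V$ also depends on the example.

The bound (5) holds for the output of any optimizer. Thus in Case II an existing bilevel method can be run on $\hat\Psi$. It keeps its evaluation count and needs only $O(1/\epsilon)$ distinct meta examples for squared gradient $\epsilon$, in place of $O(\epsilon^{-3/2})$.

The same proof covers the quantity in (1). Let the weight net in (2) change with $t$, and let $\hat w^{(t)}(\Theta)$ denote the result of step $t$ with parameter $\Theta$.

**Corollary 1.** *Assume (A1) and (A2) in Case I. At each step, obtain $\Theta^{(t)}$ by applying the descent of Variant A to $\alpha^{-1}\hat F(\hat w^{(t)}(\cdot))$, and put $w^{(t+1)}=\hat w^{(t)}(\Theta^{(t)})$. Then*
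$$\mathbb E\max_{t<T}\|\nabla_\Theta F(\hat w^{(t)}(\Theta^{(t)}))\|^2\le C\alpha^2/M .$$

For $M=T$ this is $O(T^{-3})$. Our second theorem counts every use of the classifier.

**Theorem 2.** *Assume (A1)–(A3), in Case I or II. Variant B uses at most $CT$ evaluations, training and meta together. From any start,*
$$\mathbb E\|\nabla\Psi(\hat\Theta)\|^2\le C/T .$$
*With a global start, the same bound holds and*
$$\mathbb E[\Psi(\hat\Theta)-\inf\Psi]\le C/\sqrt T.$$
*In Case II with a finite meta set of size $M_0$, a full-batch version gives the same bounds with $O_s((N+M_0)T^s)$ evaluations, for every $s>0$.*

After its first step, Variant B uses neither the data nor the classifier. It works with the weight net and polynomials having $O(T^{1/4})$ terms. A global start requires minimizing this known nonconvex function, and we do not bound the time for that. The gradient bound needs no global minimization.

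## 3 Related Work

**Meta-learned Sample Weighting.** Ren et al. [2] introduced one-step look-ahead weights, and Shu et al. [1] replaced them by an explicit network. Later variants [3,4] retain guarantees with the exponent of (1). Das et al. [5] show that one-step look-ahead can select the wrong data mixture. They obtain global guarantees for longer look-ahead when the outer objective is convex. We assume no convexity of $\Psi$.

**Stochastic Bilevel Optimization.** For strongly convex lower levels, the squared gradient rate is $\tilde O(T^{-2/3})$ with variance reduction and Hessian-vector products [6,7]. For sums of $N$ terms it is $\tilde O(\sqrt N/T)$ after an initial pass, which is optimal for general problems [9,10]. With one gradient query per sample and smoothness of order $s$, the optimal rate is $T^{-s/(2s+1)}$ [11,12]. For analytic MW-Net problems, Theorem 2 improves on each of these. This does not contradict the lower bounds, which concern general problems of finite smoothness.

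**Generalization of Hyper-parameter Learning.** Standard bounds on overfitting to validation data grow with the number of hyper-parameters or with the number of outer steps [13,14]. Theorem 1 depends on neither.

**Sources of the Techniques.** Maurer [15] used Talagrand's majorizing measure theorem to bound Gaussian widths of compositions. We use the same idea for (4). Here the constant lost in each composition is multiplied by $\alpha$, so it stays controlled over any number of steps. Surrogate B combines Heinrich's multilevel Monte Carlo method [16] with the sparse interpolation of Chkifa, Cohen and Schwab [17]. Multilevel sparse interpolation is established for parametric differential equations [18]. What we add is that SGD runs depend holomorphically on the weighting function, uniformly in their length and in the dimensions, and the optimization guarantees that follow.

## 4 Optimality Results

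**Theorem 3.** *The following hold for $T\ge2$, in Case I with $k=1$ and in Case II with $\lambda=1$, $\mu=1/2$.*

*(a) For every method that sees at most $T$ meta examples, there is an instance with $\mathbb E\|\nabla\Psi(\hat\Theta)\|^2\ge c/T$, and an instance with $\mathbb E[\Psi(\hat\Theta)-\inf\Psi]\ge c/\sqrt T$. Both satisfy (A1)–(A3) with absolute constants.*

*(b) Fix an integer $s\ge2$. For every method that makes at most $T$ evaluations, there is an instance with*
$$\mathbb E[\Psi(\hat\Theta)-\inf\Psi]\ge c_s(\log T)^{-s(s+2)} .$$
*It satisfies (A1) and (A2) and has $\Lambda=2$. All derivatives up to order $s$ of its losses and weight net are bounded in terms of $s$ alone.*

Part (a) shows that the rates in Theorems 1 and 2 are exact. Part (b) shows that the global bound of Theorem 2 fails under (A1) and (A2) alone.

## 5 Conclusion

We have replaced the one-step guarantee of MW-Net by optimal guarantees for the final meta loss, for both stationarity and global optimality. They hold in the number of meta examples under the original assumptions, and in the total number of evaluations for analytic models.

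The results concern new algorithms, and we report no experiments. The constants are exponential in $k$ in Case I. In Theorem 2 they also include the number of centers, which can be very large, so we claim no practical speed-up. We leave open whether $O(T)$ evaluations can give squared gradient $O(1/T)$ under finite smoothness.

# Appendix

## A Preliminaries

We write $\|\cdot\|_{L^2}$ and $\|\cdot\|_{\psi_2}$ for the root mean square and sub-Gaussian norms of a random variable. We use three published facts.

**(F1) Talagrand's comparison theorem** [19, Theorems 8.5.5 and 8.6.1]. Let $(X_w)$ be a real process with continuous paths on a bounded set $W\subset\mathbb R^d$, with $\|X_w-X_{w'}\|_{\psi_2}\le a\|w-w'\|$. Then $\|\sup_{w,w'}|X_w-X_{w'}|\|_{L^2}\le ca\,\omega(W)$. The process need not be centered.

**(F2) Hoeffding's inequality in Hilbert space** [20, Theorem 3.5]. For independent centered vectors $X_1,\dots,X_M$ of norm at most $a$, we have $\mathbb P(\|\sum_jX_j\|\ge u)\le2e^{-u^2/(2Ma^2)}$.

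**(F3) Bernstein's bound** [21, Theorem 8.1]. Let $E_r$ be the open Bernstein ellipse of $[0,\Lambda]$ with parameter $r>1$. If $f$ is holomorphic and bounded by $A$ on $E_r$, its $m$-th Chebyshev coefficient is at most $2Ar^{-m}$ in modulus. Also $|P_m|\le r^m$ on $E_r$.

**Lemma 1.** *Under (A1) and (A2), $w(\Theta)$ is $C$-Lipschitz, and $\Psi$ and $\hat\Psi$ have oscillation at most $C$. If the $L_i$ are $C^2$, all three maps are $C^1$. If their Hessians are also Lipschitz on $\mathbb B$, then $\nabla\Psi$ and $\nabla\hat\Psi$ are $K$-Lipschitz. Here $K$ depends only on that Lipschitz constant and the constants allowed in $C$.*

*Proof.* The field $G_i(w,\mathcal V_\Theta)$ is $(L+\delta\rho^2+\lambda)$-Lipschitz in $w$ and $\delta\rho$-Lipschitz in $\Theta$. So $w(\Theta)$ has Lipschitz constant $k\delta\rho e^{k(L+\delta\rho^2)}$ in Case I, by Gronwall's inequality, and $\delta\rho/\mu$ in Case II, by strong monotonicity. The oscillations are at most $\rho\operatorname{diam}\mathbb B$.

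For $C^2$ losses,
$$\nabla_wG_i=\mathcal V\nabla^2L_i+\partial_\ell\mathcal V\,\nabla L_i\nabla L_i^\top+\lambda I,\qquad \nabla_\Theta G_i=\nabla L_i\,\nabla_\Theta\mathcal V^\top .$$
Let $X$ and $Y$ denote the averages of these two matrices over the relevant examples. The Jacobian of the classifier obeys $D_{t+1}=(I-\alpha X_t)D_t-\alpha Y_t$ in Case I, and equals $-X^{-1}Y$ in Case II. It is therefore continuous.

With Lipschitz Hessians, $X$ and $Y$ are bounded Lipschitz functions of $\Theta$. So is the Jacobian, by Gronwall's inequality in Case I and by $\|X^{-1}\|\le1/\mu$ in Case II. The chain rule completes the proof. ∎

## B Proof of Theorem 1 and Corollary 1

In Case I, condition on the batches. Let $W_0=\{0\}$ and
$$W_{t+1}=\Big\{w-\frac\alpha n\sum_{i\in S_t}u_i\nabla L_i(w):\ w\in W_t,\ u_i\in[0,1]\Big\}.$$
These sets increase with $t$. Put $W=W_T$. In Case II, put $W=\{w(\Theta):\Theta\in\mathbb R^p\}$. In both cases $W$ contains every $w(\Theta)$ and does not depend on the meta examples.

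**Lemma 2.** *We have $\omega(W)\le\rho ke^{cLk}$ in Case I, and $\omega(W)\le c(\rho/\mu)\sqrt{1+\delta\Lambda}$ in Case II.*

*Proof.* In Case I, fix $t$ and let $X_w=\frac1n\sum_{i\in S_t}|\langle\gamma,\nabla L_i(w)\rangle|$. By the definition of $W_{t+1}$,
$$\omega(W_{t+1})\le\omega(W_t)+\alpha\,\mathbb E\sup_{w\in W_t}X_w .$$
The triangle inequality gives
$$\|X_w-X_{w'}\|_{\psi_2}\le\frac1n\sum_{i\in S_t}\|\langle\gamma,\nabla L_i(w)-\nabla L_i(w')\rangle\|_{\psi_2}\le cL\|w-w'\| .$$
Since $0\in W_t$ and $\mathbb EX_0\le\rho$, (F1) yields $\mathbb E\sup_{W_t}X_w\le\rho+cL\,\omega(W_t)$. This proves (4). Iterating from $\omega(W_0)=0$ gives the claim.

In Case II, strong monotonicity gives
$$\|w(\Theta)-w(\Theta')\|\le\frac\rho\mu\sup_{[0,\Lambda]}|\mathcal V_\Theta-\mathcal V_{\Theta'}| .$$
The $\delta$-Lipschitz functions from $[0,\Lambda]$ to $[0,1]$ have log covering number at most $c(1+\delta\Lambda)/r$ at sup-norm radius $r\le1$. Dudley's entropy integral [19, Theorem 8.1.3] gives the claim. ∎

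**Proof of Theorem 1.** Let $\Delta=\hat F-F$ and $Y_w=\|\nabla\Delta(w)\|$. The vector $\nabla\Delta(w)-\nabla\Delta(w')$ is an average of $M$ independent centered vectors of norm at most $2L\|w-w'\|$. By (F2),
$$\|Y_w-Y_{w'}\|_{\psi_2}\le cL\|w-w'\|/\sqrt M .$$
In the same way, $\|\Delta(w)-\Delta(w')\|_{\psi_2}\le c\rho\|w-w'\|/\sqrt M$. At any fixed point, $\mathbb EY_w^2\le\rho^2/M$. Hence (F1) gives
$$\Big\|\sup_WY_w\Big\|_{L^2}\le\frac{\rho+cL\,\omega(W)}{\sqrt M},\qquad \Big\|\sup_{w,w'\in W}|\Delta(w)-\Delta(w')|\Big\|_{L^2}\le\frac{c\rho\,\omega(W)}{\sqrt M}.\tag{6}$$

The map $w(\cdot)$ sends the segment from $\Theta$ to $\Theta'$ to a Lipschitz curve inside $W$, of length at most $C\|\Theta-\Theta'\|$. Integrating $\nabla\Delta$ along this curve bounds the left side of (5) by $C\|\Theta-\Theta'\|\sup_WY_w$. The left side is also at most the oscillation of $\Delta$ on $W$. Lemma 2 and (6) now prove (5).

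For (a), inequality (5) gives $\Psi(\hat\Theta)-\Psi(\Theta)\le M^{-1/2}+Z$ for every $\Theta$.

For (b), suppose the descent never stops. Each step lowers the bounded function $\hat\Psi$ by at least $1/(2\sqrt M)$ times the length of the step. So the iterates converge, and the step lengths and step sizes tend to zero. Eventually $\beta<1$, which means that the step size $2\beta$ was rejected. By the mean value theorem, the gradient at some point of that rejected step differs from the current gradient by more than $\frac12\|\nabla\hat\Psi\|>1/(2\sqrt M)$. This contradicts continuity of $\nabla\hat\Psi$ at the limit.

At termination, (5) gives $\|\nabla\Psi(\hat\Theta)\|\le M^{-1/2}+Z$. The descent is monotone, so a global start preserves the hypothesis of (a). Finally, if $\nabla\hat\Psi$ is $K$-Lipschitz, every accepted step size is at least $\min\{1,1/(2K)\}$. There are then $O(M)$ steps. ∎

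**Proof of Corollary 1.** The function $\alpha^{-1}\hat F(\hat w^{(t)}(\cdot))$ is bounded and $C^1$, so the descent terminates as above. However the earlier weights were chosen, $\hat w^{(t)}(\Theta)$ lies in $W$, and its Jacobian in $\Theta$ has norm at most $\alpha\delta\rho$. Thus, for all $t$,
$$\|\nabla_\Theta F(\hat w^{(t)}(\Theta^{(t)}))\|\le\alpha M^{-1/2}+\alpha\delta\rho\sup_WY_w .$$
Apply (6) and Lemma 2. ∎

## C Proof of Theorem 2

Choose $R>1$ so that $E_{R^4}$ lies in the $\eta$-neighbourhood of $[0,\Lambda]$. Applying (F3) to $\mathcal V_\Theta$ and to its directional derivatives in $\Theta$ gives
$$|z_m(\Theta)|\le\frac{2A}\kappa R^{-2m},\qquad\|\nabla z_m(\Theta)\|\le\frac{2A}\kappa R^{-2m}.\tag{7}$$
Once $\kappa$ is fixed, all coordinates beyond a constant index round to zero, and each other coordinate has a bounded number of rounded values. So there are at most $C$ centers.

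Let $\Psi_*(z)=F(w)-F(0)$, where $w$ is the classifier of Case I or II trained with $v_z$. Thus $\Psi_*(z(\Theta))=\Psi(\Theta)-F(0)$. The next lemma makes this definition meaningful for complex $z$.

**Lemma 3.** *There are constants $\kappa$ and $t_0$ such that, for every $\Theta_0$, the following holds on the complex ball $\|z-z(\Theta_0)\|_\infty<2$. For all choices of the examples, $\Psi_j$ and $\Psi_*$ are well defined, bounded by $C$, continuous, and holomorphic in any finite set of coordinates. Moreover,*
$$\|\Psi_j(z)-\Psi_*(z)\|_{L^2}\le C2^{-j/2}\qquad(0\le j\le J).$$

*Proof.* By (F3), $\sup_{E_R}|v_z-v_{z'}|\le\kappa\|z-z'\|_\infty/(1-R^{-1})$. Let $U$ be the $\eta'$-neighbourhood of $\mathbb B$ in $\mathbb C^d$, which is convex. Take $\eta'\le\eta/2$ so small that every $L_i$ maps $U$ into $E_{\sqrt R}$. For $z,z'$ in the stated ball, Cauchy's estimates along complex lines give two bounds on $U$:

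- $G_i(\cdot,v_z)$ and its first two derivatives have norm at most $C_1$;
- $G_i(\cdot,v_z)-G_i(\cdot,v_{z'})$ and its first derivative have norm at most $C_1\kappa\|z-z'\|_\infty$.

The constant $C_1$ is independent of $d$ and remains valid when $\eta'$ or $\kappa$ is decreased. Write $\bar G=\frac1N\sum_iG_i(\cdot,v_z)$.

*Case I.* A run with $\mathcal V_{\Theta_0}$ and total step size $k$ stays in $\mathbb B$. By Gronwall's inequality, the run with $v_z$ on the same examples stays within $2C_1\kappa ke^{C_1k}$ of it as long as it remains in $U$. Choose $\kappa$ to make this less than $\eta'/2$. By induction, the run never leaves $U$. The same holds for the flow $\dot y=-\bar G(y)$, $y(0)=0$, on $[0,k]$. Each run is a finite composition of holomorphic maps, and the same Gronwall estimate makes it Lipschitz in $z$.

Consider a run with $n'$ steps of size $h=k/n'$ and independent uniform batches. Let $e_t$ be its difference from $y(th)$. Let $\zeta_t$ be the batch field minus $\bar G$, evaluated at the deterministic point $y(th)$. The flow has local Euler error at most $Ch^2$, so
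$$\|e_t\|\le C_1h\sum_{s<t}\|e_s\|+h\Big\|\sum_{s<t}\zeta_s\Big\|+Ch .$$
The $\zeta_s$ are independent, centered and bounded. Taking $L^2$ norms and applying Gronwall's inequality gives $\|e_{n'}\|_{L^2}\le C/\sqrt{n'}$. Use this with $n'=2^j$ and with $n'=T$. Since $2^j\le2T$, the two end points differ by at most $C2^{-j/2}$ in $L^2$.

*Case II.* On $\mathbb B$, the Jacobian of $G_i(\cdot,\mathcal V_{\Theta_0})$ is real symmetric and at least $\mu I$. Decrease $\eta'$ and $\kappa$ until $C_1(\eta'+2\kappa)\le\mu/2$. Then the Jacobian of $G_i(\cdot,v_z)$ has Hermitian part at least $\frac\mu2I$ on $U$. For
$$h\le h_0:=\min\{\mu/(2C_1^2),\,1/\lambda\},$$
a step of size $h$ is therefore $(1-h\mu/4)$-Lipschitz on $U$.

A run with $\mathcal V_{\Theta_0}$ and such steps stays in $\mathbb B$. Its distance $d_t$ from the run with $v_z$ obeys
$$d_{t+1}\le(1-h_t\mu/4)d_t+2C_1\kappa h_t .$$
Hence $d_t\le8C_1\kappa/\mu$, which is less than $\eta'/2$ for small $\kappa$. So all runs stay in $U$. They are holomorphic in $z$, and the same recursion makes them uniformly Lipschitz in $z$.

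The full-batch run with step $h_0$ converges geometrically, uniformly in $z$, to a zero $w_*(z)$ of $\bar G$. This limit is holomorphic and Lipschitz in $z$, and it equals $w(\Theta)$ at $z=z(\Theta)$. We use it to define $\Psi_*$.

Set $t_0=2/(\mu h_0)$ and $h_t=2/(\mu(t+t_0))$. For SGD, let $a_t=\mathbb E\|w^{(t)}-w_*(z)\|^2$. Strong monotonicity of $\bar G$ gives
$$a_{t+1}\le(1-\mu h_t)a_t+C_1^2h_t^2 .$$
Induction yields $a_t\le C/(t+t_0)$. Again the end points differ by at most $C2^{-j/2}$ in $L^2$.

In both cases, $F_\xi-F_\xi(0)$ is holomorphic, $A$-Lipschitz and bounded by $C$ on $U$. The meta examples are independent of the run, so averaging $2^j$ of them adds an $L^2$ error of at most $C2^{-j/2}$. ∎

**Lemma 4.** *Fix a center $\bar z$. Let $f$ be a random function on the complex ball $\|z-\bar z\|_\infty<3/2$ that is bounded, continuous, and holomorphic in any finite set of coordinates. Suppose $\|f(z)\|_{L^2}\le\sigma$ for every $z$. For a finite set $I$ of multi-indices, put*
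$$\mathcal E(\Theta)=f(z(\Theta))-\sum_{\nu\in I}f[\nu]H_\nu(z(\Theta)-\bar z).$$
*Then*
$$\Big\|\sup_{\Theta:\,\bar z(\Theta)=\bar z}\big(|\mathcal E(\Theta)|+\|\nabla\mathcal E(\Theta)\|\big)\Big\|_{L^2}\le C\sigma\sum_{\nu\notin I}q_\nu .$$

*Proof.* In one variable,
$$f[x_0,\dots,x_l]=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{f(\zeta)\,d\zeta}{\prod_{a=0}^l(\zeta-x_a)} .$$
Apply this in each coordinate of the support of $\nu$, leaving the others at $x_{m,0}=0$. All nodes have modulus at most $1/16$, and $(16/15)^{l+1}\le2^l$ for $l\ge1$. Minkowski's inequality gives
$$\|f[\nu]\|_{L^2}\le2^{|\nu|}\sigma .\tag{8}$$
Likewise $|f[\nu]|\le2^{|\nu|}\sup|f|$ for every realization.

On the box $|x_m|\le b_m$, we have $|H_\nu(x)|\le\prod_m(2b_m)^{\nu_m}$. Since $\sum_\nu q_\nu=\prod_m(1-8b_m)^{-1}<\infty$, the series $\sum_\nu f[\nu]H_\nu(x)$ converges uniformly on the box.

Its sum is $f(\bar z+x)$. For finitely supported $x$, this follows by inserting into Cauchy's formula the geometrically convergent expansion
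$$\frac1{\zeta-x_m}=\sum_{l\ge0}\frac{\prod_{a<l}(x_m-x_{m,a})}{\prod_{a\le l}(\zeta-x_{m,a})}.$$
A general $x$ in the box is the $\ell^\infty$ limit of its truncations, so the identity extends by continuity.

Suppose $\bar z(\Theta)=\bar z$. Then $|z_m(\Theta)-\bar z_m|\le b_m/2$. By (7), $\|\nabla z_m\|\le Cb_m$ everywhere, so $z(\cdot)-\bar z$ maps a neighbourhood of $\Theta$ into the box. There, the product rule gives
$$|H_\nu|+\|\nabla_\Theta H_\nu\|\le C(1+|\nu|)\prod_m(2b_m)^{\nu_m}\le C2^{-|\nu|}q_\nu .$$
The series can therefore be differentiated term by term. The supremum in the lemma is at most $C\sum_{\nu\notin I}2^{-|\nu|}q_\nu|f[\nu]|$, and (8) completes the proof. ∎

**Proof of Theorem 2.** For every $s>0$, the sum $\sum_\nu q_\nu^s=\prod_m(1-(8b_m)^s)^{-1}$ is finite. Hence
$$|I(r)|\le C_sr^{-s},\qquad\sum_{\nu\notin I(r)}q_\nu\le r^{3/4}\sum_\nu q_\nu^{1/4}\le Cr^{3/4}.\tag{9}$$

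*Cost.* One value of $\Psi_j-\Psi_{j-1}$ takes $O(2^j)$ evaluations. By (9) with $s=1/4$, the total over all centers is at most
$$C\sum_{j=0}^J2^j\,2^{(J-j)/4}\le CT .$$

*Accuracy.* Write
$$\Psi_*=\sum_{j=0}^J(\Psi_j-\Psi_{j-1})+(\Psi_*-\Psi_J).$$
Each center is within $1/32$ of some $z(\Theta_0)$, so Lemma 3 applies on the ball required by Lemma 4. Apply Lemma 4 to the $j$-th difference with $\sigma=C2^{-j/2}$ and $I=I(2^{j-J})$. Apply it to the last term with $\sigma=C2^{-J/2}$ and $I=\emptyset$. Define
$$Z=\sup_\Theta\Big(|\tilde\Psi(\Theta)-\Psi(\Theta)+F(0)|+\|g(\Theta)-\nabla\Psi(\Theta)\|\Big).$$
Summing over levels and centers, we obtain
$$\|Z\|_{L^2}\le C\sum_{j=0}^J2^{-j/2}\,2^{-3(J-j)/4}+C2^{-J/2}\le C/\sqrt T.\tag{10}$$

*Descent.* By (A3) and Cauchy's estimates, the training losses have Lipschitz Hessians on $\mathbb B$. So $\Psi$ is $K$-smooth by Lemma 1, and
$$\Psi(\Theta_{s+1})\le\Psi(\Theta_s)-\frac1{2K}\big(\|\nabla\Psi(\Theta_s)\|^2-Z^2\big).$$
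With $\Gamma=\Psi(\Theta_0)-\inf\Psi$, this gives
$$\frac1Q\sum_{s<Q}\|\nabla\Psi(\Theta_s)\|^2\le\frac{2K\Gamma}Q+Z^2,\qquad\max_{s<Q}\Psi(\Theta_s)-\inf\Psi\le\Gamma+\frac{QZ^2}{2K}.$$
For an arbitrary start, $\Gamma\le C$ and $Q=T$. For a global start, $\Gamma\le2Z+T^{-1/2}$ and $Q=\lceil\sqrt T\rceil$. Taking expectations and using (10) proves the stated bounds.

*Finite sums.* In Case II, let $f(z)$ be the value of $F-F(0)$ after $O(\log T)$ full-batch steps of size $h_0$. The proof of Lemma 3 gives $|f-\Psi_*|\le C/T$ on the complex balls. Replace (3) by the interpolant of $f$ on $I(1/T)$. Lemma 4 and (9) give $Z\le CT^{-3/4}$, so the descent argument applies. By (9) with exponent $s/2$, the cost is $O_s((N+M_0)T^{s/2}\log T)$. ∎

## D Proof of Theorem 3

In Case I we use full batches, so $w(\Theta)$ is deterministic. The method may know the training losses and the weight net.

**(a)** Take $d=N=2$, $p=1$, a small absolute constant $\tau>0$, and
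$$L_1=1+\tau\sin w_1,\qquad L_2=1+\tfrac\pi2+\tau\sin w_2,\qquad\mathcal V(\ell;\Theta)=\tfrac12\big(1+\sin(\ell-1+\Theta)\big).$$
Since $\nabla_wG_i=\lambda I+O(\tau)$, the condition of Case II holds for small $\tau$. In both cases the classifier has norm at most $\tau$. The defining equations and the Jacobian formulas of Lemma 1 give
$$w(\Theta)=-\tfrac\tau4\,(1+\sin\Theta,\ 1+\cos\Theta)+O(\tau^2),$$
where the remainder and its derivative are $O(\tau^2)$ uniformly in $\Theta$ and $T$. Put $a(\Theta)=\sin w_1(\Theta)$ and $b(\Theta)=\sin w_2(\Theta)$. For small fixed $\tau$, we have $a'^2+b'^2\ge c$ everywhere and $\sup b-\inf b\ge c$.

Let
$$F_\xi(w)=2+\chi\sin w_1+\xi\sin w_2 ,$$
where $\chi\in\{0,1\}$ is known and $\xi\in\{-1,1\}$ has mean $\pm\epsilon$, with $\epsilon=1/(4\sqrt T)$. Assumptions (A1)–(A3) hold with absolute constants, and $\Psi_\pm=2+\chi a\pm\epsilon b$.

The two laws of $T$ examples have Kullback–Leibler divergence at most $3T\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So if two nonnegative error functions satisfy $e_+(\Theta)+e_-(\Theta)\ge u$ for all $\Theta$, then $\mathbb E_+e_+(\hat\Theta)+\mathbb E_-e_-(\hat\Theta)\ge u/2$.

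For $\chi=1$, the two squared gradients sum to $2a'^2+2\epsilon^2b'^2\ge2c\epsilon^2$. For $\chi=0$, the two optimality gaps sum to $\epsilon(\sup b-\inf b)\ge c\epsilon$. This proves (a).

**(b)** Let $D=\lceil\log_2(4T)\rceil$ and $d=p=N=D$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. Put
$$L_i(w)=\frac{i+\frac14\sin w_i}D,\qquad\mathcal V(\ell;\Theta)=\frac12+\frac1{2D^s}\sum_{i=1}^D\psi(D\ell-i)\sin\Theta_i .$$
The summands have disjoint supports in $\ell$, so derivatives up to order $s$ are bounded in terms of $s$. Example $i$ has weight $u_i=\frac12(1+D^{-s}\sin\Theta_i)$, whatever $w$ is. The condition of Case II holds because $\|\nabla^2L_i\|\le1/4$.

The $i$-th coordinate of the mean field is $u_i\cos(w_i)/(4D^2)+\lambda w_i$. Thus $w_i(\Theta)$ depends only on $u_i$, and $|w_i|\le1/(4D^2)$ throughout training. Differentiating the recursion, or the fixed-point equation, gives $\partial w_i/\partial u_i\le-1/(8D^2)$. The choices $\sin\Theta_i=\pm1$ therefore produce $2^D$ classifiers at mutual distance at least $r=D^{-s-2}/8$.

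Choose one of them, $w^\circ$, uniformly at random, and use the single meta loss
$$F(w)=1-r^s\,\psi(\|w-w^\circ\|/r).$$
Its derivatives up to order $s$ are bounded in terms of $s$, and $\inf\Psi=1-r^s$. The $2^D$ possible supports of the bump are disjoint.

Until a query falls in the true support, the method receives the same answers as for $F\equiv1$. Its $T$ queries and its output $w(\hat\Theta)$ therefore all miss that support with probability at least $1-(T+1)2^{-D}\ge1/2$. On this event the gap equals $r^s$. Hence some choice of $w^\circ$ has expected gap at least $r^s/2\ge c_s(\log T)^{-s(s+2)}$. ∎
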